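# Limits of the Strong Maximum Principle for Parabolic Systems in Nonsmooth Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a solution of a parabolic system take its values in a closed convex set satisfying the usual invariance condition. We ask whether a supporting hyperplane touched by the solution at one point must contain the whole solution at that time. We prove this, with a Hopf lemma, for every closed convex set in a Hilbert space when the nonlinearity has an Osgood modulus of continuity. For every concave non-Osgood modulus we give a stationary counterexample in a Hilbert space. For every non-Osgood modulus of the iterated logarithmic scale we give one in $\mathbb R^4$. For stationary solutions in $C^2$ convex subsets of $\mathbb R^m$, the weaker condition of Vázquez suffices.

**AMS (MOS) Subject Classification Codes:** 35B50, 35K40, 35J47.

**Key Words:** Maximum Principles, Parabolic Systems, Invariant Convex Sets, Osgood Condition.

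## 1. Introduction

We study classical solutions of
$$\frac{\partial u}{\partial t}-A(x,t,u)\sum_{i,j=1}^n a_{ij}(x,t)\frac{\partial^2u}{\partial x_i\partial x_j}+\sum_{i=1}^nB_i(x,t,u)\frac{\partial u}{\partial x_i}=f(x,t,u)\tag{1.1}$$
on $D\times(0,T)$, with $D\subset\mathbb R^n$ open and connected. The values of $u$ lie in a closed convex subset $S$ of a real Hilbert space $\mathcal H$, the main case being $\mathcal H=\mathbb R^m$. The coefficients $A$ and $B_i$ are bounded operators on $\mathcal H$. The cone of inward normals at $z\in S$ is
$$N(z)=\{p\in\mathcal H:\ p\cdot(w-z)\ge0\ \text{ for all }w\in S\}.$$

Weinberger's strong maximum principle [11] was carried over to (1.1) by Wang [10], and later by Al-Mahameed [1], for a $C^2$ set $S\subset\mathbb R^m$ and Lipschitz $f$. Three conclusions are drawn in [1]. First, if $u(x^*,t^*)\in\partial S$, then $u\in\partial S$ for $t\le t^*$. Second, a Hopf lemma holds. Third, if $\partial S$ also has positive Gaussian curvature, then $u$ is independent of $x$ for $t\le t^*$. Evans [4] proved the first conclusion for arbitrary convex sets, again with Lipschitz $f$. A Hopf lemma of a different kind, for sections of vector bundles, is due to Pulemotov [8].

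The third conclusion follows from the first together with a principle that makes sense for every convex set:

**(P)** *For each $t$, the cone $N(u(x,t))$ does not depend on $x$.*

Equivalently, a supporting hyperplane that meets $u(D,t)$ contains it. For the cone of nonnegative symmetric matrices, a statement of this type is Hamilton's lemma on null spaces [5, Section 8].

Our aim is to find how rough $S$ and $f$ can be in (P). A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized so that $\omega(1)\ge1$. The conditions of Osgood and of Vázquez [9] are
$$\text{(O)}\quad\int_0^1\frac{ds}{\omega(s)}=\infty,\qquad\qquad\text{(V)}\quad\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty .$$
Put $\ell_1(s)=\log(1/s)$ and $\ell_{r+1}=\log\ell_r$. For $r\ge1$ and $\gamma>0$, let $\omega_{r,\gamma}$ be a modulus equal to
$$s\,\ell_1(s)\cdots\ell_{r-1}(s)\,\ell_r(s)^\gamma$$
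near $0$. It satisfies (O) exactly when $\gamma\le1$. It satisfies (V) whenever $r\ge2$ or $\gamma\le2$.

Condition (V) is the sharp one for the scalar equation $\Delta u=\omega(u)$ [9]. It also gives (P) for stationary solutions in $C^2$ subsets of $\mathbb R^m$ (Proposition 7), so one might expect it to do so in every convex set. Our main construction shows otherwise. For every $r\ge 1$ and $\gamma>1$, (P) fails for a system $u''+f(x,u)=0$ in a convex body of $\mathbb R^4$, where $f$ has modulus $\omega_{r,\gamma}$ (Theorem 8). In a Hilbert space it fails for every modulus violating (O) (Theorem 9). The restrictions on the modulus in these examples are necessary, because (O) implies (P) and a Hopf lemma for all closed convex sets (Theorem 6).

The following two conditions are assumed throughout. The first is the invariance condition of Chueh, Conley and Smoller [2], imposed on all normals as in [4].

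**Condition 1.** *For all $(x,t)$ and $z\in S$, each nonzero $p\in N(z)$ is a left eigenvector of $A(x,t,z)$ and of every $B_i(x,t,z)$, and $p\cdot f(x,t,z)\ge0$.*

**Condition 2.** *For $(x,t)$ in a compact set and $w,z$ in a bounded subset of $S$, the coefficients $A$, $a_{ij}$, $B_i$ are bounded, $A$ and the symmetric matrix $(a_{ij})$ are uniformly positive definite, and each of the maps $Z=A,B_i,f$ satisfies $|Z(x,t,w)-Z(x,t,z)|\le C\omega(|w-z|)$.*

## 2. Preliminaries

Write $\Lambda(s)=\omega(s)/s$. By concavity, $\Lambda$ is nonincreasing, $\Lambda\ge1$ on $(0,1]$, $\omega$ is subadditive, and
$$\omega(s)\le\omega(\eta)+\Lambda(\eta)s\qquad(s\ge0,\ \eta>0).\tag{2.1}$$
Let $\mathcal L_K$ be the class of constant coefficient operators $L=\sum\tilde a_{ij}\partial_{ij}+\sum\tilde b_i\partial_i$ with $(\tilde a_{ij})\ge I/K$, $\operatorname{tr}(\tilde a_{ij})\le K$ and $|\tilde b|\le K$.

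**Lemma 3.** *For each compact subset of $D\times(0,T)$ there is $K\ge1$ with the following property. If $(x,t)$ is in that subset, $z\in S$, $|u(x,t)-z|\le1$ and $p\in N(z)$, then some $L\in\mathcal L_K$ satisfies*
$$(\partial_t-L)(p\cdot u)\ge-K|p|\,\omega(|u-z|)\quad\text{at }(x,t).$$

*Proof.* Assume $p\neq0$. Evaluate $A$, $B_i$, $f$ in (1.1) at $z$ instead of $u$. Since $Du$ and $D^2u$ are locally bounded, the error is at most $C\omega(|u-z|)$. Take the scalar product with $p$ and apply Condition 1. By Condition 2, the eigenvalues that appear are bounded, and that of $A$ has a positive lower bound. □

The next lemma uses a barrier of the kind employed by Hopf and Nirenberg [7], placed on a ball that moves and shrinks.

**Lemma 4.** *For each $K\ge1$ there are $M,M'>1$ with the following property. On $[t_1,t_2]$ let $\alpha\ge1$ be continuous and nondecreasing, and let $\eta>0$ and $X$ be $C^1$, with $\eta'=-M'\alpha\eta$ and $|X'|\le\sqrt\alpha$. On the tube $\{\alpha(t)|x-X(t)|^2\le M\}$ put*
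$$W=\eta(t)\big(e^{M-\alpha(t)|x-X(t)|^2}-1\big).$$
*Let $V\ge0$ be continuous on the tube, with $V\ge W$ at $t=t_1$. Suppose that at each point where $V<W$, some $C^{2,1}$ function $\Phi\ge V$ and some $L\in\mathcal L_K$ satisfy $\Phi=V$ and $(\partial_t-L)\Phi>-\alpha\eta$. Then $V\ge W$ on the tube.*

*Proof.* Let $J(s)=2K+(2K+2)\sqrt s-4s/K$. Choose $M>1$ with $J\le-1$ on $[M-1,\infty)$, and put $M'=2\max J+2$.

Suppose $V-W$ has a negative minimum at $(\bar x,\bar t)$. Then $\bar t>t_1$, and the point is not on the lateral boundary, where $W=0$. Define $\widetilde W$ as $W$, but with $\alpha(\bar t)$ in the exponent. For $t\le\bar t$ we have $\widetilde W\le W$, so $\Phi-\widetilde W$ has a local minimum at $(\bar x,\bar t)$ among such times. Hence $(\partial_t-L)\Phi\le(\partial_t-L)\widetilde W$ there.

With $s=\alpha|\bar x-X|^2$ and $E=e^{M-s}$, differentiation gives
$$(\partial_t-L)\widetilde W\le\alpha\eta\,\big[EJ(s)-M'(E-1)\big].$$
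If $s\ge M-1$, the bracket is at most $-1$ by the choice of $M$. Otherwise $E-1\ge E/2$, and the same bound follows from the choice of $M'$. This contradicts the assumption on $\Phi$. □

We also need two facts about convex sets in $\mathbb R^m$. Let $z$ be a point of $\partial S$ nearest to $w\in S$, and let $p\in N(z)$ be a unit vector. Then
$$\operatorname{dist}(w',\partial S)\le p\cdot(w'-z)\quad(w'\in S),\qquad\text{with equality at }w'=w.\tag{2.2}$$
The second fact combines the standard formulas for the normal cone of a sublevel set and the subdifferential of a maximum [6, Chapter D].

**Lemma 5.** *Let $F(w,\lambda)$ be continuous on $\mathbb R^m\times[0,1]$ and concave in $w$, with $\min_\lambda F(\bar w,\lambda)>0$ for some $\bar w$. Every inward normal of $\{\min_\lambda F(\cdot,\lambda)\ge0\}$ at $w$ is a finite nonnegative combination of supergradients at $w$ of those $F(\cdot,\lambda)$ which vanish at $w$.*

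## 3. The Main Results and Their Proofs

We first prove the positive results, and then construct the examples that limit them.

**Theorem 6.** *Let $S\subset\mathcal H$ be any closed convex set, and assume Conditions 1 and 2 with a modulus satisfying* (O).

(a) *Principle* (P) *holds. In particular, if $u(x^*,t)$ is an exposed point of $S$, then $u(\cdot,t)$ is constant.*

(b) *Let $x_0\in\partial D$ lie on the boundary of a ball $B_R(y)\subset D$, and let $u$ extend continuously to $(x_0,t_0)$, $0<t_0<T$, with value $z_0$. Suppose that near $(x_0,t_0)$ Condition 2 holds uniformly and, if $A$ or $B_i$ depends on $u$, that $Du$ and $D^2u$ are bounded. Then for each $\nu\in N(z_0)$, either $\nu\cdot u(\cdot,t_0)\equiv\nu\cdot z_0$, or*
$$\liminf_{h\downarrow0}\frac{\nu\cdot(u(x_0+h\zeta,t_0)-z_0)}h>0\quad\text{whenever }\zeta\cdot(y-x_0)>0.\tag{3.1}$$

(c) *If $\mathcal H=\mathbb R^m$ and $u(x^*,t^*)\in\partial S$, then $u\in\partial S$ on $D\times(0,t^*]$. If moreover $S$ is strictly convex, then $u$ is independent of $x$ there.*

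*Proof.* Let $z_0\in S$, let $\nu\in N(z_0)$ be a unit vector, and put $v=\nu\cdot(u(\cdot,t_0)-z_0)\ge0$.

*Claim.* Suppose that $v(y)>0$ and that Lemma 3 holds with a single $K$ on $B_R(y)\times[t_0-\tau,t_0]$ for some $\tau>0$. Then (3.1) holds at every $x_0\in\partial B_R(y)$.

To prove the claim we use a sup-convolution, as in the theory of viscosity solutions [3]. For $w\in S$ and $0\le\rho\le1$ let
$$\varphi(w,\rho)=\max_{z\in S}\big\{\nu\cdot(w-z)-\rho|w-z|-|w-z|^2\big\}.$$
The maximum is attained by concavity and coercivity, and the maximizer $z$ satisfies $|w-z|\le1$. Hence $\varphi$ is continuous. Also
$$0\le\varphi(w,\rho)\le\nu\cdot(w-z_0).\tag{3.2}$$

Put $\xi=w-z$. By optimality there is a vector $\theta$ with $|\theta|\le1$ and $\theta\cdot\xi=|\xi|$ such that $p=\nu-\rho\theta-2\xi\in N(z)$. Note that $|p|\le4$. For $w',z'\in S$, $\rho'\in[0,1]$ and $\xi'=w'-z'$,
$$\nu\cdot\xi'-\rho'|\xi'|-|\xi'|^2\le p\cdot\xi'+\big(2\xi+(\rho-\rho')\theta\big)\cdot\xi'-|\xi'|^2 .$$
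Since $p\cdot z'\ge p\cdot z$, it follows that
$$\varphi(w',\rho')\le p\cdot(w'-z)+\big|\xi+\tfrac12(\rho-\rho')\theta\big|^2,\tag{3.3}$$
with equality at $(w',\rho')=(w,\rho)$.

Moving $z$ slightly from $u(y,t_0)$ towards $z_0$ shows that $\varphi(u(y,t_0),0)>0$. So we can choose $0<\varepsilon<\min(1,R,\tau)$ such that $\varphi(u(x,t),\rho)\ge\varepsilon$ whenever $|x-y|$, $t_0-t$ and $\rho$ lie in $[0,\varepsilon]$. Fix
$$\kappa>\max(\sqrt M,\,4K,\,4KR)/\varepsilon .$$

Let $\alpha=\kappa^2\Lambda(\eta)^2$, and solve $\eta'=-M'\alpha\eta$ with $\eta(t_1)=\varepsilon e^{-M}$, for as long as $\eta>0$. By (O),
$$\sigma(t):=\int_{t_1}^t\kappa\Lambda(\eta)\,dt=\frac1{M'\kappa}\int_{\eta(t)}^{\eta(t_1)}\frac{ds}{\omega(s)}$$
increases to infinity. The quantity $\sigma+\sqrt{M/\alpha}$ starts below $\varepsilon$, so there is a first time at which it equals $R$. The equation for $\eta$ is autonomous, so we may choose $t_1$ to make this time $t_0$. Then $t_0-t_1\le R/\kappa<\varepsilon$. Set
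$$X(t)=y+\sigma(t)\frac{x_0-y}R,\qquad\rho(t)=\frac{4K}\kappa\big(\sigma(t_0)-\sigma(t)\big)\in[0,\varepsilon],\qquad V=\varphi(u,\rho(t)).$$

For $t<t_0$ the tube of Lemma 4 lies over $B_R(y)$, and at $t_1$ we have $V\ge\varepsilon\ge W$. At any point of the tube with $t<t_0$, (3.3) provides a function $\Phi$ touching $V$ from above. Since $d\rho/dt=-4K\Lambda(\eta)$, Lemma 3 and (2.1) give at that point
$$(\partial_t-L)\Phi\ge-4K\omega(|\xi|)+4K\Lambda(\eta)|\xi|\ge-4K\omega(\eta)>-\alpha\eta .$$
Hence $V\ge W$ for $t<t_0$. Letting $t\to t_0$ and using (3.2), we obtain $v\ge W(\cdot,t_0)$ on a ball internally tangent to $B_R(y)$ at $x_0$. The function $W(\cdot,t_0)$ vanishes at $x_0$, and its gradient there is a positive multiple of $y-x_0$. This proves the claim.

For (a), take $z_0=u(x^*,t_0)$. If $v\not\equiv0$, there is a closed ball in $D$ with $v>0$ at its center and $v=0$ at a boundary point $x_0$. The claim gives $\nabla v(x_0)\ne0$, which is impossible at a minimum. So $v\equiv0$, and $\nu\in N(u(x,t_0))$ for every $x$.

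For (b), part (a) shows that either $v\equiv0$ or $v>0$ in $D$. In the second case, apply the claim to a small ball tangent at $x_0$. On such a ball the proof of Lemma 3 gives a uniform $K$.

For (c), suppose $u(x,t_1)$ is interior to $S$ for some $x$ and some $t_1\le t^*$. By (a), so is $u(x^*,t_1)$. Let $V=\operatorname{dist}(u,\partial S)$, and choose $0<\varepsilon<1$ with $V(\cdot,t_1)\ge\varepsilon$ on $\overline{B_\varepsilon(x^*)}\subset D$. Apply Lemma 4 on $[t_1,t^*]$ with
$$X=x^*,\qquad\eta(t_1)=\varepsilon e^{-M},\qquad\alpha=\kappa\Lambda(\eta),\qquad\kappa>\max(Ke^M,M/\varepsilon^2).$$
Here $\eta'=-M'\kappa\,\omega(\eta)$, so $\eta$ stays positive by (O). Where $V<W$, the function $\Phi=p\cdot(u-z)$ from (2.2) satisfies
$$(\partial_t-L)\Phi\ge-K\omega(e^M\eta)>-\alpha\eta.$$
Thus $V(x^*,t^*)>0$, a contradiction. The last assertion follows from (a), because every boundary point of a strictly convex set is exposed. □

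**Proposition 7.** *Let $S\subset\mathbb R^m$ be the closure of a convex $C^2$ domain, and let $u$ be independent of $t$. Assume Conditions 1 and 2 with a modulus satisfying* (V). *Then* (P) *holds.*

*Proof.* Let $V=\operatorname{dist}(u,\partial S)$. Following Vázquez [9], we first show that $V>0$ everywhere or $V\equiv0$. Otherwise there is a ball $\overline{B_R(y)}\subset D$ with $V>0$ inside and $V(x_0)=0$ at a boundary point.

Solve $h'=\kappa\big(\int_0^h\omega\big)^{1/2}$ with $h(0)=\varepsilon$, and put $W=h(R-|x-y|)-\varepsilon$ for $R/2\le|x-y|\le R$. We have $h''=\kappa^2\omega(h)/2$, and $h'\le\kappa\omega(h)$ as long as $h\le1$. So for a large fixed $\kappa$, $LW>K\omega(h)$ for all $L\in\mathcal L_K$ wherever $h\le1$.

By (V), $h(R/2)\to0$ as $\varepsilon\to0$. We may therefore arrange that $h\le1$, and that $W\le V$ on the boundary of the annulus. At a negative minimum of $V-W$, (2.2) and Lemma 3 would give $LW\le L(p\cdot u)\le K\omega(V)\le K\omega(h)$. Hence $V\ge W$. This is impossible, since $h'(0)>0$, while $V\le p\cdot(u-u(x_0))=o(|x-x_0|)$ for the unit vector $p\in N(u(x_0))$.

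If $V>0$, all the cones are $\{0\}$. If $V\equiv0$, let $\nu$ be the inward unit normal field of $\partial S$. For fixed $x$, the function $x'\mapsto\nu(u(x))\cdot u(x')$ has a minimum at $x$. By Lemma 3 with $z=u(x)$, its Hessian vanishes there. Differentiating $\nu(u)\cdot u_{x_i}=0$ then gives $(D\nu\,u_{x_i})\cdot u_{x_i}=0$. The shape operator $D\nu$ is symmetric and semidefinite, so $D\nu\,u_{x_i}=0$. Thus $\nu(u)$ is constant. □

Without smoothness of $S$, Proposition 7 is false. The failure can occur even at a point where $S$ is touched by an enclosing sphere.

**Theorem 8.** *Let $\omega=\omega_{r,\gamma}$ with $r\ge1$ and $\gamma>1$. There are a compact convex set $S\subset\mathbb R^4$ with nonempty interior, an open interval $D\ni0$, a function $f$ on $D\times\mathbb R^4$, and a $C^\infty$ function $u:D\to S$ such that:*

(i) *$f$ has modulus of continuity $C\omega$ jointly in $(x,w)$, and $p\cdot f(x,w)\ge0$ for all $w\in S$ and $p\in N(w)$;*

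(ii) *$S$ lies in a closed ball whose boundary passes through $0\in S$;*

(iii) *$u''+f(x,u)=0$, with $u(x)=0$ for $x\le0$ and $u(x)\ne0$ for $x>0$.*

*Consequently parts* (a) *and* (b) *of Theorem 6 both fail for this modulus.*

*Proof.* The solution will move along two convex polygons with very short edges, pausing at a vertex of one while it advances on the other. The pauses make the cost of turning negligible, and the alternation lets the constraint functions grow without interruption.

Decreasing $\gamma$ strengthens the assertion, so we assume $\gamma\le2$. Then $\omega(s)\le s\log^2(1/s)$ for small $s$. Below, $c$ and $C$ are positive constants independent of $k$, $x$, $w$ and $\lambda$, and $\asymp$ means equality up to such constants.

*Step 1: a grid.* Let $G(s)=\int_0^sd\tau/\omega(\tau)$ and $g=G^{-1}$. Then $g'=\omega(g)$, $g$ is convex, and $(\log g)'=\Lambda(g)$ is nonincreasing. For large $k$ put
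$$x_k=G(e^{-k})^{1/2},\qquad I_k=[x_{k+1},x_k],\qquad\delta_k=x_k-x_{k+1},\qquad l_k=\omega\big(g(2x_k^2)\big)^{1/2}.$$
Since $G$ is concave and $x_k^2-x_{k+1}^2\asymp1/\Lambda(e^{-k})$,
$$x_k\asymp x_{k+1},\qquad\delta_k\asymp\delta_{k+1},\qquad\delta_k\ge ck^{-2}.\tag{3.4}$$

The function $\log g$ increases by $1$ on $[x_{k+1}^2,x_k^2]$. By its concavity, it increases by at most $\mu$ on the dilate of this interval by a factor $\mu\ge1$. Hence
$$g(\mu x_k^2)\le e^2g(\mu x_{k+1}^2)\quad(1\le\mu\le2),\qquad l_{k+1}\le l_k\le e\,l_{k+1}.\tag{3.5}$$
Near $0$ we have $G=\ell_r^{1-\gamma}/(\gamma-1)$, so $G(e^{-k})/G(k^{-N})\to0$ for every $N\ge1$. Thus $g(2x_k^2)\le k^{-N}$ for large $k$, and
$$l_k=O(k^{-N})\quad\text{for every }N.\tag{3.6}$$

*Step 2: the solution.* Fix a smooth increasing $\chi:[0,1]\to[0,1]$ with $\chi(\tau)=e^{-1/\tau}$ near $0$ and $\chi(\tau)+\chi(1-\tau)=1$. Define smooth functions $\beta_k$, supported in $I_k\cup I_{k-1}$, by
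$$\beta_k(x)=\chi\big((x-x_{k+1})/\delta_k\big),\qquad\beta_{k+1}(x)=1-\beta_k(x)\qquad(x\in I_k).$$
Put
$$m_k=\int\beta_k\asymp\delta_k,\qquad b_k=l_k+l_{k+2}+l_{k+4}+\cdots,\qquad E_k=[b_{k+2},b_k].$$
We use only indices $k\ge k_0$, where $k_0$ is so large that $m_k\le\frac12$, $x_k\le1$ and $g(2x_k^2)\le1$. Let $D=(-x_{k_0},x_{k_0})$.

For $i=1,2$, call the intervals $E_k$ with $k\equiv i\pmod 2$ the *$i$-edges*. Let $\psi_i(\sigma)$ be the function obtained from $\sigma^2$ by replacing it with its chord on each $i$-edge. Define
$$u_i(x)=\sum_{k\equiv i}\frac{l_k}{m_k}\int_0^x\beta_k\quad(i=1,2),\qquad u_3=\psi_1(u_1)+\psi_2(u_2),\qquad u_4=0.$$
As $x$ crosses the support of $\beta_k$, the component $u_i$ with $i\equiv k$ crosses $E_k$. Therefore
$$u_3'=\sum_k(b_k+b_{k+2})\frac{l_k}{m_k}\beta_k.$$
By (3.4) and (3.6), $u$ is $C^\infty$ and vanishes to infinite order at $0$. It is zero for $x\le0$, and $u_3>0$ for $x>0$. Increasing $k_0$, we may assume $|u|\le1$.

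*Step 3: the convex set.* For $0\le\lambda\le1$ let $c_k(\lambda)=\lambda\,g((1+\lambda)x_k^2)$. Then
$$0\le c_k(\lambda)\le\lambda l_k^2,\qquad0\le c_k'(\lambda)\le2l_k^2.\tag{3.7}$$
Let $h_i(\cdot,\lambda)$ be the continuous function which vanishes for $\sigma\le0$, has slope $m_kc_k(\lambda)/l_k$ on each $i$-edge $E_k$, and is constant to the right of the $i$-edges. Put $\Psi_i=\lambda\psi_i-h_i$.

The slope of $h_i$ on $E_k$ lies in $[0,\lambda l_k/2]$. So the slope of $\Psi_i$ there lies in $2\lambda E_k$, while off the edges it equals $2\lambda\sigma$. This has three consequences:

- $\Psi_i(\cdot,\lambda)$ is convex.
- Each of its subgradients at $\sigma$ has the form $2\lambda\tilde\sigma$, where $\tilde\sigma=\sigma$ or $\tilde\sigma$ lies in an $i$-edge containing $\sigma$.
- $\Psi_i(\sigma,1)\ge\psi_i(\sigma)/2\ge\sigma^2/2$.

Define
$$F(w,\lambda)=w_4+\lambda w_3-\Psi_1(w_1,\lambda)-\Psi_2(w_2,\lambda),$$
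$$S=\{w:\ |w|\le3,\ F(w,\lambda)\ge0\text{ for all }\lambda\in[0,1]\}.$$
This set is compact and convex. The point $e_4=(0,0,0,1)$ is interior, since $F(e_4,\cdot)=1$. The values of $u$ lie in $S$, because
$$q(x,\lambda):=F(u(x),\lambda)=\sum_kc_k(\lambda)\int_0^x\beta_k\ge0 .$$

The constraints with $\lambda=0$ and $\lambda=1$ give $w_4\ge0$ and $w_3+w_4\ge(w_1^2+w_2^2)/2$ on $S$. As $S$ is bounded, $|w|^2\le C\,\nu\cdot w$ on $S$, where $\nu=(0,0,1,2)$. This proves (ii).

*Step 4: the main estimate.* Let $w\in S$ with $F(w,\lambda)=0$. Let $s_i$ be a subgradient of $\Psi_i(\cdot,\lambda)$ at $w_i$, and put $p=(-s_1,-s_2,\lambda,1)$. We show that for all $x\in D$,
$$p\cdot u''(x)\le C_0\,\omega(d),\qquad d:=|w-u(x)|.\tag{3.8}$$

The left side vanishes if $x\le0$ or $\lambda=0$. So let $x\in I_k$ and $\lambda>0$, and write $\mu=1+\lambda$. On $I_k$, the component $u_i$ stays in the $i$-edge $E_j$ with $j\in\{k,k+1\}$. If $\bar s_i$ is the slope of $\Psi_i(\cdot,\lambda)$ on that edge, then
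$$p\cdot u''=q_{xx}+\sum_{i=1}^2(\bar s_i-s_i)u_i''.\tag{3.9}$$

We first bound $d$ from below. The function $F(w,\cdot)$ is nonnegative and vanishes at $\lambda>0$, so $F_\lambda(w,\lambda)\le0$. By (3.7), $F_\lambda(\cdot,\lambda)$ is Lipschitz on $\{|w|\le3\}$, uniformly in $\lambda$. Hence
$$Cd\ge F_\lambda(u(x),\lambda)=\sum_j\big[g(\mu x_j^2)+\lambda x_j^2g'(\mu x_j^2)\big]\int_0^x\beta_j .$$
The term with index $k+2$ is at least $e^{-k-2}m_{k+2}$. Also, $\sum\beta_j=1$ on $(0,x]$, so by (3.4) and (3.5) the sum is at least
$$c\lambda\int_{x/2}^x\xi^2g'(\mu\xi^2)\,d\xi\ge c\lambda x\big[g(\mu x^2)-g(\mu x^2/4)\big].$$
Since $g$ is convex and $g(0)=0$, we obtain
$$d\ge ce^{-2k},\qquad d\ge c\lambda x\,g(\mu x^2).\tag{3.10}$$

For the first term of (3.9), we use (3.4), (3.5), the concavity of $\omega$, and (3.10):
$$q_{xx}=(c_k-c_{k+1})\beta_k'\le C\lambda x\,\omega\big(g(\mu x^2)\big)\le C\omega\big(\lambda x\,g(\mu x^2)\big)\le C\omega(d).$$

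Now fix $i$, and let $E_j$ be the edge introduced before (3.9). If $w_i$ is interior to $E_j$, then $s_i=\bar s_i$ and the corresponding term of (3.9) vanishes. Assume it is not.

Any $i$-edge $E_{j'}$ containing $w_i$ has length $l_{j'}\le e^2(l_j+d)$. For $j'\ge j-2$ this follows from (3.5). For $j'\le j-4$, the edge $E_{j'+2}$ lies between $u_i(x)$ and $w_i$, so $l_{j'}\le e^2l_{j'+2}\le e^2d$. The description of the subgradients in Step 3 now gives
$$|\bar s_i-s_i|\le C(d+l_k).\tag{3.11}$$

Write $\beta_j(x)=\chi(\tau)$ with $\tau\in[0,1]$. The number $d$ is at least the distance from $u_i(x)$ to the nearer endpoint of $E_j$. Therefore
$$d\ge c\,l_k\int_0^\tau\chi,\qquad\text{while}\qquad|u_i''(x)|\le Cl_kk^4\chi'(\tau).$$
If $\tau\ge1/(3k)$, the inequality $\chi'(\tau)\le C\tau^{-4}\int_0^\tau\chi$ and (3.6) give
$$l_k|u_i''|\le Cl_kk^8d\le Cd.$$
If $\tau<1/(3k)$, then $\chi'(\tau)\le Ce^{-2k}$, and (3.6) and (3.10) give $l_k|u_i''|\le Cd$ again. Since $u''$ is bounded and $d\le4$, (3.11) yields
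$$|(\bar s_i-s_i)u_i''|\le Cd\le C\omega(d).$$
This proves (3.8).

*Step 5: the nonlinearity.* Let $\vartheta\ge0$ be smooth, equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$. Put
$$f(x,w)=\vartheta(w)\big[C_0\,\omega(|w-u(x)|)\,e_4-u''(x)\big].$$
Then (iii) holds, and $f$ has modulus $C\omega$ by subadditivity. If $|w|\ge2$, then $f=0$. If $|w|<2$, Lemma 5 shows that $N(w)$ is generated by the vectors $p$ of Step 4. These satisfy $p\cdot e_4=1$, so (3.8) gives $p\cdot f\ge0$. This proves (i).

Finally, $\nu\in N(0)$, but $\nu\cdot u(x)=u_3(x)>0$ for $x>0$. So (P) fails. Since $u'(0)=0$, the Hopf lemma fails at the left endpoint of $(0,x_{k_0})$. □

**Theorem 9.** *Let $\omega$ be any modulus violating* (O). *There are a closed convex cone $S$ in a separable Hilbert space, a function $f$ satisfying Conditions 1 and 2, and a smooth solution $u:\mathbb R\to S$ of $u''+f(x,u)=0$, such that the cones $N(u(x))$, $0\le x<1$, are distinct rays.*

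*Proof.* The numbers $\tau_k=2^{-k}/\omega(2^{-k})+k^{-2}$ are summable. Put $y_k=\sum_{j\ge k}\tau_j$ and, with $\chi$ as above,
$$h(s)=2^{-k-1}\big[1+\chi\big((s-y_{k+1})/\tau_k\big)\big]\qquad(y_{k+1}\le s\le y_k).$$
Then $h$ is smooth and $h'\le C\omega(h)$. Also $h$ vanishes to infinite order at $0$, because $\tau_k\ge k^{-2}$. Let $Q$ be a smooth $1$-periodic function, positive off the integers, with $Q(s)=\int_0^{|s|}h$ near $0$. Then
$$Q''\le C\omega(Q+|Q'|).\tag{3.12}$$

Let $\mathcal H$ be the Sobolev space $H^2(\mathbb R/\mathbb Z)$, which embeds in $C^1$, and let $S$ be its cone of nonnegative functions. Set
$$u(x)=Q(\cdot-x),\qquad f(x,w)=C_0\,\omega(\|w-u(x)\|)\mathbf 1-u''(x),$$
where $\mathbf 1$ is the constant function.

If $w\in S$ and $w(s)=0$, then $w'(s)=0$. Hence $(Q+|Q'|)(s-x)\le C\|w-u(x)\|$, and (3.12) gives $f(x,w)(s)\ge0$ once $C_0$ is large. Viewed as functionals, the elements of $N(w)$ are the nonnegative measures supported on the zeros of $w$. So Condition 1 holds, and Condition 2 follows from the subadditivity of $\omega$. Finally, $N(u(x))$ is the ray spanned by the point mass at $x$. □

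## 4. Concluding Remarks

By Theorems 6 and 9, (P) holds for all closed convex sets in Hilbert spaces if and only if $\omega$ satisfies (O). By Theorems 6 and 8, for each fixed $m\ge4$ and $\omega=\omega_{r,\gamma}$, it holds for all closed convex sets in $\mathbb R^m$ if and only if $\gamma\le1$. For $m>4$ one uses the set $S\times\mathbb R^{m-4}$. Both equivalences remain true if only stationary solutions are considered. Adding $x$ as a fifth component in Theorem 8 gives an autonomous counterexample to (P), of the form $U''+f(U)=0$ in $S\times\mathbb R$.

"Exposed" cannot be weakened to "extreme" in Theorem 6(a), even for smooth data. Let $\psi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. Take $S=\{w_2\ge\psi(w_1)\}$ and the tangent field $f=(2,2\psi'(w_1))$. Then $u=(-x^2,0)$ is a nonconstant solution of $u''+f(u)=0$ which reaches the extreme point $0$.

We have not produced a finite dimensional example for every modulus violating (O). The obstacle is (3.6), which can fail when the Osgood integral converges extremely slowly. We also leave open the thresholds for general convex sets in dimensions two and three.
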